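\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\hfill$\rule{2mm}{3mm}$}
\newenvironment{proof}{\par{\noindent \bf Proof:}}{\qed \par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Two Dichotomies for the Networked Common Goods Game\\ with Several Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{networked common goods game}, agents divide their endowments among the goods to which they are linked. Tan showed that with one resource the equilibrium is essentially unique and does not depend on the agents' concave utilities. We determine exactly when this remains true with several resources, and when equilibria can be computed. Our results cover every finite family of real-analytic concave utilities with strictly diminishing returns in each resource. We assume that goods start at positive levels. Our algorithms also assume that levels stay in a fixed compact box and that utilities and their gradients can be evaluated.
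\begin{itemize}
\item Suppose each agent applies one member of the family to all her goods. Then three properties are equivalent: equilibria never depend on who has which utility; equilibrium marginal utilities are always unique; and best response dynamics always approach the set of equilibria. They hold exactly for the \emph{concordant} families, which we describe explicitly.

\item For concordant families, an $\epsilon$-equilibrium can be found in time polynomial in the input size and $\log(1/\epsilon)$. For \emph{every} other family the problem is PPAD-hard for a constant $\epsilon$, on networks of degree three. In particular, any two distinct Cobb--Douglas utilities give hardness, unless there are just two resources and both utilities have constant returns to scale.

\item Suppose agents may also weight goods differently and add linear terms. Then there is an FPTAS if the family is concordant and each block of interacting resources satisfies \emph{diagonal dominance} or, up to signs, \emph{gross substitutability}. Every other family is PPAD-hard for a constant $\epsilon$.
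\end{itemize}
\end{abstract}

\section{Introduction}

A group of scientists work on overlapping projects. One has time to give, another has money, and a third has equipment. A project needs all of these, and what one of them is worth to it depends on how much it has of the others. Each scientist cares about the projects she belongs to, and has her own view of what makes a project good.

Tan \cite{Tan} introduced the networked common goods game (NCGG) to describe such situations, naming skills, time and energy as the things to be allocated. He analyzed the case of a single resource, with each agent using the same utility function for all her goods. There the agents' differences turn out not to matter. Every agent with diminishing returns supports her poorest goods. Consequently the equilibrium levels are unique, they are the same for all choices of utilities, and best responses lead to them.

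With two resources there is no longer an obvious poorest good. For which utilities does the network still determine the outcome? When it does not, can myopic agents still find an equilibrium? Can any efficient algorithm? And what changes if agents care about some goods more than others? We answer these questions by classifying families of utility functions.

\medskip
\noindent{\bf The Model.} The game is played on a bipartite graph $G=(P,A,E)$ with $n$ goods $i\in P$ and $m$ agents $j\in A$. We write $\N(\cdot)$ for neighborhoods, and every agent has a neighbor. There are $r$ divisible resources, and $Q=(0,\infty)^r$. Good $i$ has a \emph{ground level} $\alpha_i\in Q$. Agent $j$ has an endowment $\beta_j\in\R^r_{\ge0}$ and chooses contributions $x_{ij}\in\R^r_{\ge0}$, $i\in\N(j)$, that sum to $\beta_j$. (If utilities are increasing, she loses nothing by having to spend everything.) In the \emph{state} $x$, good $i$ has \emph{level} $\omega_i=\alpha_i+\sum_{j\in\N(i)}x_{ij}$, and agent $j$ receives $\sum_{i\in\N(j)}U_{ij}(\omega_i)$.

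A function $U:Q\to\R$ is \emph{regular} if it is real-analytic and concave, and $\partial_{kk}U<0$ everywhere for each resource $k$. Throughout, $\F$ is a nonempty finite family of regular functions. We study two games over $\F$.
\begin{itemize}
\item In the \emph{plain} game, $U_{ij}=U_j\in\F$ for all $i\in\N(j)$. This is Tan's setting with $r$ resources.
\item In the \emph{weighted} game, $U_{ij}(z)=\kappa_{ij}U(z)+\lambda_{ij}\cdot z$. Here $U\in\F$, $\kappa_{ij}\in(0,1]$ and $\lambda_{ij}\in[0,1]^r$ may all depend on the edge. The linear term can be read as a private reward per unit contributed.
\end{itemize}
An \emph{$\epsilon$-equilibrium} is a state in which no agent can gain more than $\epsilon$ by deviating. An \emph{equilibrium} is a $0$-equilibrium. One always exists, because the game is concave \cite{Rosen}.

An instance is \emph{$\rho$-bounded}, for $0<\rho<1$, if all levels in all states lie in $X=[\rho,1/\rho]^r$. Every instance is $\rho$-bounded for some $\rho$. In statements about algorithms, $\F$ and $\rho$ are fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on them. The data are rational. Values and gradients of members of $\F$ are assumed to be available to any requested number of bits in polynomial time.

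\medskip
\noindent{\bf Our Results.} We call $\F$ \emph{concordant} if its members agree on where each resource is most needed: for all $U,V\in\F$, all $k$ and all $z,z'\in Q$,
\[
\partial_kU(z)>\partial_kU(z')\iff \partial_kV(z)>\partial_kV(z').
\]
Otherwise $\F$ is \emph{discordant}. With one resource every family is concordant. Our first dichotomy shows that in the plain game everything depends on this condition.
\begin{itemize}
\item We describe all concordant families (Theorem~\ref{thm:structure}). The resources split into blocks that do not interact. On each block, either the utilities coincide up to scale and affine terms, or their gradients are constant on the members of one common family of hyperplanes.

\item If $\F$ is concordant, the set of equilibria does not depend on who has which utility. Equilibrium marginal utilities are unique, and best responses approach the set of equilibria under every fair schedule. On $\rho$-bounded instances an $\epsilon$-equilibrium can be found in time polynomial in the input size and $\log(1/\epsilon)$ (Theorems~\ref{thm:good} and~\ref{thm:converge}).

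\item If $\F$ is discordant, then independence, uniqueness and convergence all fail. Moreover, for some constants $\rho,\epsilon_0>0$, finding an $\epsilon_0$-equilibrium of a $\rho$-bounded instance is PPAD-hard. Two members of $\F$, two resources and a network of degree three suffice (Theorems~\ref{thm:bad} and~\ref{thm:diverge}).
\end{itemize}
So there is no intermediate regime. A disagreement at a single point, however slight, is amplified by some network into the full difficulty of PPAD. For example, let projects succeed according to a common increasing regular function $F$, and let some agents maximize $F$ and others $\sqrt F$, where $F>0$. The game is then hard unless the resources are perfect substitutes (Corollary~\ref{cor:examples}). On the other hand, all regular utilities of two resources with constant returns to scale are concordant with each other, so Tan's phenomenon does extend to some complementary resources.

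Our second dichotomy concerns the weighted game. Here Tan's potential is unavailable even with one resource.
\begin{itemize}
\item On $\rho$-bounded instances the weighted game has an FPTAS if $\F$ is concordant and every block is \emph{dominant} or \emph{substitutable}. For every other $\F$ it is PPAD-hard for some constants $\rho,\epsilon_0$ (Theorem~\ref{thm:weighted}).
\end{itemize}
These two properties are versions of diagonal dominance and gross substitutability, the classical sufficient conditions for the stability of price adjustment. The theorem says that in this game they are also necessary for efficient computation, unless all of PPAD can be solved in polynomial time.

The constants $\epsilon_0$ depend on $\F$, and we do not try to make them large. Analyticity is needed only for Theorem~\ref{thm:structure}, where it turns local information into global information.

\medskip
\noindent{\bf Related Work.} With one resource, the independence of the solution from the concave objective goes back to Veinott \cite{Veinott}, Fujishige \cite{Fujishige} and, for load balancing, Hajek \cite{Hajek}. The positive half of our first dichotomy extends Tan's potential argument. Its constant-returns case is related to the least favorable pairs of Huber and Strassen \cite{HS}, which minimize all $f$-divergences at once; see Chan and Xue \cite{CX} and Chan and Ma \cite{CM} for recent combinatorial versions. Brandt et al.\ \cite{Brandt} prove uniqueness and convergence for donors with Leontief utilities. Becker et al.\ \cite{Becker} compute equilibria for Leontief, symmetric separable and other utilities. Both papers have a single resource. We know of no earlier classification or hardness result for NCGG with several resources.

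Public goods games in which each node of a graph decides whether to produce have their own dichotomies and PPAD-hardness results \cite{PP,Gilboa}. The PPAD-hardness there comes from directed edges. In NCGG, agents who share a good see exactly the same level, so one-way influence has to be built out of the utilities. Klimm and Warode \cite{KW} prove PPAD-hardness for splittable routing with player-specific affine costs. There players choose paths and the costs are part of the input, whereas our utilities come from an arbitrary fixed family.

Closest in spirit is the work of Chen, Paparas and Yannakakis \cite{CPY}. They ask for a complexity dichotomy over families of utilities in exchange markets. They prove hardness for non-monotone families combined with linear utilities, and leave a gap between that condition and gross substitutability. We obtain dichotomies with no such gap in a different model, and do not address their question for markets. Our reductions start from {\sc Pure-Circuit} \cite{DFHM}. Our algorithms for the weighted game are forms of t\^atonnement, in the tradition of \cite{ABH,AH,KC,CMV}. The use of sign changes to extend gross substitutability is due to Morishima \cite{Morishima}.

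\section{The Common Goods Problem}

We begin with the problem of a single agent. Her \emph{gap} in state $x$ is
\begin{equation}\label{eq:gap}
\gamma_j(x)=\sum_{k=1}^r\sum_{i\in\N(j)}x_{ijk}\Bigl(\max_{i'\in\N(j)}\partial_kU_{i'j}(\omega_{i'})-\partial_kU_{ij}(\omega_i)\Bigr).
\end{equation}
This is the most she could gain if her utility were replaced by its linearization at $x$.

\begin{lemma}\label{lem:gap}
In a $\rho$-bounded instance, the gain of agent $j$ from a best response is at most $\gamma_j(x)$ and at least $\Omega(\gamma_j(x)^2)$. In particular, she is best responding iff $\gamma_j(x)=0$.
\end{lemma}
\begin{proof}
The upper bound is concavity. For the lower bound, move a fraction $t$ of the way to a strategy that maximizes the linearization. The levels change by at most $2t\|\beta_j\|_1\le 2tr/\rho$ in total, and second derivatives are bounded on $X$. So the gain is at least $t\gamma_j-O(t^2)$. Since $\gamma_j=O(1)$, we may take $t$ to be a small constant multiple of $\gamma_j$.
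\end{proof}

Link resources $k$ and $l$ if $\partial_{kl}U$ is not identically zero for some $U\in\F$. The connected components of this graph are the \emph{blocks}. Every $U\in\F$ is a sum $\sum_BU_B(z_B)$ over the blocks. Call a block $B$
\begin{itemize}
\item \emph{common} if the functions $U_B$, $U\in\F$, agree up to positive factors and affine terms;
\item \emph{ruled} if $(0,\infty)^B$ can be partitioned into its intersections with a family of hyperplanes, so that every $\nabla U_B$, $U\in\F$, is constant on each part.
\end{itemize}
A block with one resource is ruled, since its hyperplanes are points. The next theorem is proved in the appendix.

\begin{theorem}\label{thm:structure}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\F$ is concordant.
\item[(b)] For all $k,l$, the function $\partial_{kl}U/\partial_{kk}U$ is the same for every $U\in\F$.
\item[(c)] Every block is common or ruled.
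\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item If $r=2$, every family of regular functions that are homogeneous of degree one is concordant.
\item Let $r\ge2$. Two distinct Cobb--Douglas utilities $\prod_kz_k^{p_k}$ and $\prod_kz_k^{p'_k}$, each with positive exponents of sum at most one, are concordant iff $r=2$ and both sums equal one.
\item Let $F$ be regular with positive partial derivatives, and let $f$ be analytic on the range of $F$ with $f'>0>f''$. Then $\{F,f\circ F\}$ is concordant iff $F$ is a function of one linear form.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) The gradients are constant on rays from the origin, so Theorem~\ref{thm:structure}(c) holds.

(2) For $l\ne k$ we have
\begin{equation}\label{eq:CD}
\frac{\partial_{kl}U}{\partial_{kk}U}=-\frac{p_l}{1-p_k}\cdot\frac{z_k}{z_l}.
\end{equation}
So (b) says that $p-\e_k$ and $p'-\e_k$ are parallel for every unit vector $\e_k$. That is, the line through $p$ and $p'$ contains all the $\e_k$. This happens exactly in the stated case.

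(3) Row $k$ of the Hessian of $f\circ F$ is $f'\,\nabla\partial_kF+f''\,\partial_kF\,\nabla F$. So (b) holds iff every row of $\nabla^2F$ is parallel to $\nabla F$. By symmetry this means that $\nabla^2F$ is a scalar function times $\nabla F\,\nabla F^{\mathsf T}$. Then each ratio $\partial_kF/\partial_lF$ has zero gradient, so $\nabla F$ has a fixed direction. The converse is immediate.
\end{proof}

In a concordant family, all agents solve the same problem.

\begin{lemma}\label{lem:same}
Let $\F$ be concordant and fix $V\in\F$. For each $U\in\F$ and each $k$ there is an increasing $C^1$ function $\phi_{U,k}$ on the open interval $\partial_kV(Q)$ with $\partial_kU=\phi_{U,k}\circ\partial_kV$. In a $\rho$-bounded plain instance, replacing an agent's utility by $V$ changes her gap by at most a constant factor and leaves her best responses unchanged.
\end{lemma}
\begin{proof}
Concordance gives an increasing $\phi_{U,k}$. Restricting to lines parallel to the $k$th axis shows that it is $C^1$ with derivative $\partial_{kk}U/\partial_{kk}V>0$. So it is bi-Lipschitz on the compact interval $\partial_kV(X)$. Now apply (\ref{eq:gap}) and Lemma~\ref{lem:gap}.
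\end{proof}

\section{Pure Strategy Nash Equilibrium}\label{sec:NE}

This section and the next concern the plain game.

\subsection{Concordant Families}

Fix $V\in\F$ and let $\Phi(x)=\sum_{i\in P}V(\omega_i)$.

\begin{theorem}\label{thm:good}
Let $\F$ be concordant.
\begin{enumerate}
\item The equilibria are exactly the maximizers of $\Phi$. In particular they do not depend on how the members of $\F$ are assigned to the agents.
\item For every good $i$ and every $U\in\F$, the vector $\nabla U(\omega_i)$ is the same in all equilibria. If some member of $\F$ is strictly concave, so is $\omega_i$.
\item On $\rho$-bounded instances, an $\epsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:same} we may compute gaps as if all agents had utility $V$. Then the vanishing of all gaps is the first-order condition for maximizing the concave function $\Phi$. This proves (1).

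Suppose states $x$ and $x'$ differ only in the strategies of a set $S$ of agents. Then
\begin{equation}\label{eq:bregman}
\sum_{i\in P}\Bigl(V(\omega_i')+\nabla V(\omega_i')\cdot(\omega_i-\omega_i')-V(\omega_i)\Bigr)\le\Phi(x')-\Phi(x)+\sum_{j\in S}\gamma_j(x').
\end{equation}
Each term on the left is nonnegative. It vanishes only if the tangent plane of $V$ at $\omega_i'$ also touches at $\omega_i$, and then $\nabla V(\omega_i)=\nabla V(\omega'_i)$. For two equilibria the right side is zero. This proves (2), as $V$ was arbitrary and a strictly concave function has an injective gradient.

If an agent can gain more than $\epsilon$, then by Lemmas~\ref{lem:gap} and~\ref{lem:same} her best response raises $\Phi$ by $\Omega(\epsilon^2)$. So it suffices to maximize $\Phi$ to within a small constant multiple of $\epsilon^2$. The ellipsoid method does this in the stated time \cite{GLS}.
\end{proof}

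\subsection{Comparator Networks and Pipes}

We now set up two tools that are used in both hardness proofs.

A \emph{comparator network} is a directed multigraph without loops in which every node has exactly two incoming arcs and at most four outgoing arcs. Each arc $e$ has a threshold $\theta_e\in\{2,4\}$. Given numbers $y_e\in[-3,3]$ on the arcs, let $s_w$ be their sum over the two arcs entering node $w$. We call $y$ a \emph{solution} if, for every node $w$ and arc $e$ leaving $w$,
\begin{equation}\label{eq:comp}
s_w\ge\theta_e+1\ \Rightarrow\ y_e\le-\tfrac52,\qquad\qquad s_w\le\theta_e-1\ \Rightarrow\ y_e\ge\tfrac52.
\end{equation}
Node $w$ has \emph{value} $1$ if $s_w\ge5$, value $0$ if $s_w\le1$, and value $\bot$ otherwise.

\begin{lemma}\label{lem:comp}
Finding a solution of a comparator network is PPAD-hard.
\end{lemma}
\begin{proof}
In {\sc Pure-Circuit}, each node is the output of exactly one gate, the nodes of a gate are distinct, and we must give the nodes values in $\{0,1,\bot\}$ as follows. A NOT gate negates a Boolean input. A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$. A PURIFY gate has two outputs, at least one of which is Boolean, and both equal its input if that is Boolean. The problem is PPAD-hard even if each node is the input of exactly one gate \cite[Corollary 2.3]{DFHM}.

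Represent NOR by one arc from each input to the output, and NOT by two parallel arcs. By (\ref{eq:comp}), either threshold gives the required behavior. For a PURIFY gate with input $w$, create nodes $w_2$ and $w_4$, and join $w$ to $w_\theta$ by two parallel arcs of threshold $\theta$. Then connect $w_2$ and $w_4$ to the two outputs by NOT gates. A Boolean input is copied to both outputs. In any case, $s_w\ge3$ gives $w_2$ the value $0$, and $s_w\le3$ gives $w_4$ the value $1$. So one output is Boolean.
\end{proof}

Our instances operate at a small rational scale $\eta>0$. A \emph{pipe} with \emph{direction} $\mathbf d\in\{\e_k,-\e_k\}$ and \emph{capacity} $C\ge1$ is an agent who is adjacent to two goods, her tail and her head, and whose endowment is $2C\eta\,\e_k$. Her strategy is a \emph{flow} $f\in[-C,C]$. She gives $\eta(C\e_k-f\mathbf d)$ to the tail and $\eta(C\e_k+f\mathbf d)$ to the head.

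We describe a good by its \emph{rest level}, which is its level when all flows are zero. Its ground level is the rest level minus the contributions at zero flow. Degrees and capacities will be bounded by constants, and rest levels will lie within $O(\eta)$ of finitely many points of $Q$. So for small $\eta$ the ground levels are positive and the instance is $\rho$-bounded for a constant $\rho$.

Each pipe will have a \emph{drop} $D$. This is an affine function of the flows such that the derivative of her utility with respect to her own flow is
\begin{equation}\label{eq:drop}
h\eta^2\bigl(D+o(1)\bigr)\qquad(\eta\to0).
\end{equation}
The error will be uniform over states and over comparator networks. The constant $h>0$ and the coefficient of $f$ in $D$ will take only finitely many values. Given $\tau\in(0,\frac12]$, call the pipe \emph{settled} if
\[
D>\tau\ \Rightarrow\ f\ge C-\tau,\qquad\qquad D<-\tau\ \Rightarrow\ f\le-C+\tau .
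\]

\begin{lemma}\label{lem:settled}
Fix $\tau$, and then a sufficiently small $\eta$. There is a constant $\epsilon_0>0$ such that every pipe who cannot gain more than $\epsilon_0$ is settled. Also, a pipe with $D>\tau$ and $f=C$, or with $D<-\tau$ and $f=-C$, is best responding.
\end{lemma}
\begin{proof}
Make the error in (\ref{eq:drop}) at most $\tau/4$. Let $K\ge1$ bound the absolute value of the coefficient of $f$ in $D$. If $D>\tau$ and $f<C-\tau$, then raising $f$ by $\tau/(2K)$ is feasible and keeps $D>\tau/2$. It therefore gains more than $h\eta^2\tau^2/(8K)$. The other case is symmetric. The last assertion follows from concavity.
\end{proof}

\subsection{Discordant Families}

Let $\F$ be discordant. By Theorem~\ref{thm:structure} there are $U,V\in\F$, two resources that we call $1$ and $2$, and a rational point $z^0\in Q$ at which $\partial_{12}U/\partial_{11}U\ne\partial_{12}V/\partial_{11}V$. Name $U$ and $V$ so that the first ratio is at least as large in absolute value as the second, and let $\sigma$ be its sign. Evaluating at $z^0$, put
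\[
a=\sigma\frac{\partial_{12}U}{\partial_{11}U},\qquad b=\sigma\frac{\partial_{12}V}{\partial_{11}V},\qquad c=\sigma\frac{\partial_{22}U}{\partial_{12}U}.
\]
Then $b<a$ and $|b|\le a\le c$. The last inequality is the concavity of $U$.

All levels will have the form $z^0+\eta(u\e_1+v\sigma\e_2)$ with $u,v$ bounded. For $t\in\{a,b,c\}$, call $u+tv$ the \emph{$t$-pressure} of the good. We use three kinds of pipe.
\begin{center}
\begin{tabular}{c|c|c|c}
 & utility & direction & $h$\\ \hline
$a$-pipe & $U$ & $\e_1$ & $-\partial_{11}U(z^0)$\\
$b$-pipe & $V$ & $\e_1$ & $-\partial_{11}V(z^0)$\\
$c$-pipe & $U$ & $\sigma\e_2$ & $-\sigma\,\partial_{12}U(z^0)$
\end{tabular}
\end{center}
By Taylor's theorem, the derivative of a $t$-pipe's utility function in her direction is a constant minus $h\eta(u+tv+o(1))$. So (\ref{eq:drop}) holds, with $D$ equal to the $t$-pressure of the tail minus that of the head.

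The idea is that a good with $v\ne0$ acts as a battery. If resource $1$ enters it through an $a$-pipe and leaves through a $b$-pipe, the pressure changes by $-(a-b)v$. Many batteries in series turn a small movement of resource $2$ into a large movement of resource $1$.

\medskip
\noindent{\bf The Construction.} Fix an integer $\mu\ge c$ and set
\[
R=8\mu,\qquad N=\Bigl\lceil\frac{22R}{a-b}\Bigr\rceil,\qquad M=4N+2,\qquad L=6\mu N^2+3MR,\qquad \tau=\frac1{2L}.
\]
A large integer $C$ is chosen in the proof below, and $\eta$ is chosen last. Given a comparator network, build the following instance.
\begin{itemize}
\item For each node $w$ there is a \emph{tank} $T_w$. It is a path of $M$ goods with rest coordinates $(u,v)=(0,0)$, joined by $a$-pipes of capacity $C$.
\item For each arc $e$ from $w$ to $w'$ there is an \emph{amplifier}. It is a path of $L$ goods with rest coordinates $(\theta_eR,0)$, joined by pipes of capacity $C$. Its last $2N$ goods are, in order, $i_1,i_1',\dots,i_N,i_N'$. The pipes joining $i_t$ to $i_t'$ are $b$-pipes, and the others are $a$-pipes.
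\item For each $t\le N$, a \emph{probe} leads from a good of $T_w$ to $i_t$. It is a $c$-pipe of capacity $1$.
\item The \emph{signal} of $e$ leads from $i_N'$ to a good of $T_{w'}$. It is an $a$-pipe of capacity $3MR$, and we write its flow as $MRy_e$.
\end{itemize}
Since $M=4N+2$, we can attach at most one probe or signal to each tank good. Then every good has degree at most three, and $|v|\le1$ at every good in every state.

\begin{lemma}\label{lem:sim}
If $C$ is large enough, the following holds in every state in which all pipes other than the signals are settled.
\begin{enumerate}
\item Every good of $T_w$ has $a$-pressure within $\mu+1$ of $Rs_w$.
\item Let $e$ leave $w$. The drop of its signal is at most $-1$ if $s_w\ge\theta_e+1$, and at least $1$ if $s_w\le\theta_e-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: every pipe inside a tank or amplifier has $|D|\le\tau$.} Number the goods along the path, and let $f_i$ and $D_i$ be the flow and drop from good $i$ to good $i+1$. Flows beyond the two ends are zero. Then $u_i=\bar u_i+f_{i-1}-f_i$, where $\bar u_i$ consists of the rest coordinate and any signal flow. We have $\|\bar u\|_1\le S:=4RL+6MR$.

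A settled pipe satisfies $f_iD_i\ge-\tau|f_i|$. Also $D_i$ is within $2\mu$ of $u_i-u_{i+1}$. Hence
\[
\sum_iu_i(\bar u_i-u_i)=\sum_if_i(u_i-u_{i+1})\ge-(2\mu+1)\sum_i|f_i| .
\]
Moreover $|f_i|=|\sum_{i'\le i}(\bar u_{i'}-u_{i'})|\le S+\sqrt L\,\|u\|_2$. Therefore
\[
\|u\|_2^2\le S\|u\|_2+(2\mu+1)L\bigl(S+\sqrt L\,\|u\|_2\bigr).
\]
This bounds $\|u\|_2$, and so every $|f_i|$, by a constant that does not depend on $C$. Choose $C$ to exceed that constant by more than $1$. Then $|f_i|<C-\tau$, and being settled forces $|D_i|\le\tau$. In particular, the drops along any part of the path add up to at most $1$ in absolute value.

\emph{Step 2: tanks.} The $a$-pressures in $T_w$ differ by at most $1$. The $u$-coordinates sum to $MRs_w$, so the average $a$-pressure is within $\mu$ of $Rs_w$. This proves (1). Since $0\le c-a\le\mu$, every $c$-pressure in $T_w$ is within $2\mu+1$ of $Rs_w$.

\emph{Step 3: the reference pressure.} In the amplifier of $e$, let $\pi_0$ be the $u$-coordinate of the first good, and put
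\[
\pi_t=\pi_0-(a-b)\bigl(v(i_1)+\dots+v(i_t)\bigr).
\]
Only the goods $i_t$ can have $v\neq0$. By Step 1, the goods before $i_1$ have $u$ within $1$ of $\pi_0$. Likewise, the $a$-pressure of $i_t$ is within $1$ of $\pi_{t-1}$, and $u(i_t')$ is within $1$ of $\pi_t$. As $a-b\le2\mu$, each of the last $2N$ goods has $|u-\pi_0|\le1+3\mu N$. The $u$-coordinates of the amplifier sum to $L\theta_eR-MRy_e$. Therefore
\[
L\,|\pi_0-\theta_eR|\le L+6\mu N^2+3MR=2L,
\]
so $|\pi_0-\theta_eR|\le2$.

\emph{Step 4: amplification.} Suppose $s_w\ge\theta_e+1$. We show by induction on $t$ that $v(i_t)\ge\frac12$. By the induction hypothesis $\pi_{t-1}\le\pi_0$, so the $c$-pressure of $i_t$ is at most $\theta_eR+3+\mu$. Every $c$-pressure in $T_w$ is at least $\theta_eR+R-2\mu-1$. The drop of the probe is thus at least $R-3\mu-4\ge1$. The probe is settled, so its flow $v(i_t)$ is at least $1-\tau\ge\frac12$.

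It follows that $\pi_N\le\pi_0-11R$, and so $u(i_N')\le-7R+3$. Every $a$-pressure in every tank is at least $-6R-\mu-1$. So the drop of the signal is at most $-R+\mu+4\le-1$.

If $s_w\le\theta_e-1$, the same induction with the inequalities reversed gives $v(i_t)\le-\frac12$ for all $t$. Then $u(i_N')\ge13R-3$, while tank pressures are at most $6R+\mu+1$. So the drop is at least $1$.
\end{proof}

\begin{theorem}\label{thm:bad}
Let $\F$ be discordant.
\begin{enumerate}
\item There are constants $\rho,\epsilon_0>0$ such that finding an $\epsilon_0$-equilibrium of a $\rho$-bounded plain instance is PPAD-hard. This holds even if only two members of $\F$ and two resources are used, each agent owns one resource and has degree two, and each good has degree at most three.
\item Some instance has two equilibria with different marginal utilities, and hence different levels, at the same good.
\item In that instance, the set of equilibria depends on how the members of $\F$ are assigned to the agents.
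\end{enumerate}
\end{theorem}
\begin{proof}
(1) Take $\eta$ and $\epsilon_0$ from Lemma~\ref{lem:settled}. In an $\epsilon_0$-equilibrium all pipes are settled, so $y$ satisfies (\ref{eq:comp}) by Lemma~\ref{lem:sim}. The construction has linear size and uses finitely many rational constants, which depend only on $\F$. Now apply Lemma~\ref{lem:comp}.

(2) Take two nodes $w,w'$ with two arcs in each direction. Fix $y_e=3$ on the arcs entering $w$, and $y_e=-3$ on those entering $w'$. Choose an equilibrium of the game among the remaining agents. By Lemmas~\ref{lem:sim} and~\ref{lem:settled}, the four signals are best responding too. This gives an equilibrium with $s_w=6$, and by symmetry there is one with $s_w=-6$. The $a$-pressures at a good of $T_w$ differ by at least $12R-2\mu-2$ between the two. For small $\eta$, the values of $\partial_1U$ there also differ.

(3) Give every agent the utility $U$. The family $\{U\}$ is concordant, so by Theorem~\ref{thm:good} these two states are no longer both equilibria.
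\end{proof}

\section{Nash Dynamics}

A \emph{best response sequence} is a sequence of states $x^0,x^1,\dots$ in which each step replaces one agent's strategy by a best response. We say that this agent \emph{moves}, even if her strategy stays the same. The sequence is \emph{fair} if every agent moves infinitely often. Best responses need not be unique, and ties may be broken arbitrarily.

\begin{theorem}\label{thm:converge}
If $\F$ is concordant, then along every fair best response sequence the distance to the set of equilibria tends to zero. In a $\rho$-bounded instance, at most $O(n/\epsilon^2)$ steps of any best response sequence gain the mover more than $\epsilon$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:same}, no step decreases $\Phi$. As in Theorem~\ref{thm:good}, a step that gains more than $\epsilon$ raises $\Phi$ by $\Omega(\epsilon^2)$. The range of $\Phi$ has length $O(n)$, which proves the second statement.

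For the first statement we may assume that all agents have utility $V$. Let $q^t=(\nabla V(\omega_i^t))_{i\in P}$.

\smallskip
\noindent\underline{Claim}. \emph{Consider any sequence of time intervals $[s,t]$ with $s\to\infty$, such that at most $k$ distinct agents move between $x^s$ and $x^t$. Then the largest gap at $x^t$ among these agents tends to zero, and $q^t-q^s\to0$.}
\smallskip

We use induction on $k$, the case $k=0$ being trivial. Let $j$ be one of the movers, and let $x^{s'}$ be the state just after her last move in the interval. Then $\gamma_j(x^{s'})=0$. At most $k-1$ agents move in $[s',t]$, so $q^t-q^{s'}\to0$. Her own strategy is unchanged, so $\gamma_j(x^t)\to0$ by (\ref{eq:gap}).

Now apply (\ref{eq:bregman}) to $x^s$ and $x^t$, with $S$ the set of movers. Since $\Phi(x^t)$ is monotone and bounded, the right side tends to zero. The left side is continuous and vanishes only when the gradients agree. By compactness, $q^t-q^s\to0$. This proves the claim.

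For large $t$, let $s$ be the latest time such that all agents move in $[s,t]$. Fairness gives $s\to\infty$. By the claim with $k=m$, all gaps at $x^t$ tend to zero. So every limit point is an equilibrium.
\end{proof}

\begin{theorem}\label{thm:diverge}
If $\F$ is discordant, there are an instance, a constant $\epsilon_0>0$ and a fair best response sequence in which no state is an $\epsilon_0$-equilibrium.
\end{theorem}
\begin{proof}
Take $\epsilon_0$ from Theorem~\ref{thm:bad}. Suppose that in every instance, every fair best response sequence visits an $\epsilon_0$-equilibrium. Applying this to tails of the sequence, it does so infinitely often.

Consider the instance built from a cycle of three NOT gates on nodes $w_0,w_1,w_2$, with indices taken modulo $3$. In a solution of this comparator network no node has a Boolean value. So a state in which some node has a Boolean value is not an $\epsilon_0$-equilibrium.

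Start from a state with $s_{w_0}=6$ and proceed in phases. At the start of phase $p$, node $w_p$ has a Boolean value. Freeze the two signals that enter it. The other agents then play a smaller instance, in which the frozen contributions are part of the ground levels. Let them best respond in cyclic order until each has moved and the smaller instance is at an $\epsilon_0$-equilibrium. By our supposition this takes finitely many steps. All unfrozen pipes are now settled. By Lemma~\ref{lem:sim}, $w_{p+1}$ has a Boolean value, and the next phase can begin.

The resulting sequence is fair, and in each of its states some node has a Boolean value. This contradicts the supposition.
\end{proof}

Theorems~\ref{thm:good}--\ref{thm:diverge} together show that independence of the utilities, uniqueness of equilibrium marginal utilities, and convergence of best responses are each equivalent to concordance.

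\section{The Weighted Game}

The weighted game contains the plain game, so it is hard for discordant families. Let $\F$ be concordant, fix $V\in\F$, and write $H(z)=-\nabla^2V(z)$.

A \emph{displacement} in a block $B$ is a triple $(z,k,J)$ with $z\in Q$, $k\in B$ and $J\subseteq B\setminus\{k\}$, such that $H_{JJ}(z)$ is nonsingular. Its \emph{vector} is
\[
g=H_{JJ}(z)^{-1}H_{Jk}(z)\in\R^J .
\]
Suppose a good at level $z$ receives a small amount of resource $k$. To keep the marginal utilities of the resources in $J$ unchanged, one must withdraw $g_l$ times that amount of each $l\in J$. By Theorem~\ref{thm:structure}(b), $g$ does not depend on the choice of $V$. Call $B$
\begin{itemize}
\item \emph{dominant} if there are numbers $W_k>0$, $k\in B$, with $\sum_{l\in J}W_l|g_l|\le W_k$ for every displacement;
\item \emph{substitutable} if there are signs $\sigma_k\in\{1,-1\}$, $k\in B$, with $\sigma_k\sigma_lg_l\ge0$ for every displacement and every $l\in J$.
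\end{itemize}

\begin{theorem}\label{thm:weighted}
Suppose $\F$ is concordant and every block is dominant or substitutable. Then for every fixed $\rho$, an $\epsilon$-equilibrium of a $\rho$-bounded weighted instance can be computed in time polynomial in the input size and $1/\epsilon$. For every other $\F$ there are constants $\rho,\epsilon_0>0$ such that finding an $\epsilon_0$-equilibrium of a $\rho$-bounded weighted instance of bounded degree is PPAD-hard.
\end{theorem}

A block with one resource has both properties. A block with two resources is substitutable if $\partial_{12}V$ never changes sign. For a Cobb--Douglas utility, (\ref{eq:CD}) shows that the displacements with $|J|=1$ are all negative and are unbounded. So the weighted game over a single Cobb--Douglas utility has an FPTAS with two resources and is PPAD-hard with three or more.

\subsection{Hardness}

Let $B$ be a block that is neither dominant nor substitutable, and assume $1\in B$. Failure of dominance will let us amplify a flow, and failure of substitutability will let us reverse its sign.

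A \emph{cascade} is a finite rooted tree whose vertices are labeled by resources in $B$. An internal vertex with label $k$ carries a displacement $(z,k,J)$. It has one child with label $l$ for each $l\in J$, and the edge to that child has \emph{gain} $g_l$. The gain of a leaf is the product of the gains on its path from the root.

\begin{lemma}\label{lem:cascade}
There is a cascade with root label $1$ and rational points $z$, together with a set of leaves labeled $1$ whose gains sum to $-\Gamma$, where $\Gamma>14$.
\end{lemma}
\begin{proof}
A \emph{step} from $k$ to $l$ is a displacement $(z,k,J)$ with $l\in J$ and $g_l\ne0$. Its sign is the sign of $g_l$. For $J=\{l\}$ we have $g_l=H_{lk}/H_{ll}$. Since $B$ is a block, there is therefore a walk of steps from any resource in $B$ to any other. A walk can be made into a cascade by letting all side branches be leaves.

Suppose the product of the signs were positive on every closed walk from $1$ to $1$. Then all walks from $1$ to $k$ would have the same sign $\sigma_k$, and these signs would make $B$ substitutable. So some closed walk from $1$ to $1$ is negative.

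Let $W_k$ be the supremum, over cascades with root label $k$, of the sum of the absolute gains of the leaves labeled $1$. The existence of walks gives $W_k>0$. It also shows that if $W_1$ is finite, then all $W_k$ are finite. In that case, attaching nearly optimal cascades below a new root gives $W_k\ge\sum_{l\in J}|g_l|W_l$ for every displacement, so $B$ would be dominant. Hence $W_1=\infty$.

Take a cascade with root label $1$ in which this sum is very large. Below each leaf that has label $1$ and positive gain, attach the negative closed walk. This changes the absolute gain by a fixed positive factor. So the leaves with label $1$ and negative gain now have total gain below $-14$. By continuity the points $z$ can be made rational.
\end{proof}

Call the leaves chosen in Lemma~\ref{lem:cascade} the \emph{outputs}. Given a comparator network, make one copy of the cascade for each node $w$, as follows.
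\begin{itemize}
\item An internal vertex carrying $(z,k,J)$ becomes a good with rest level $z$.
\item The outputs are merged into one good, the \emph{collector}. The other leaves become separate goods. All of these have rest level $\mathbf 1=(1,\dots,1)$.
\item The edge to a child with label $l$ becomes a pipe with direction $\e_l$, from parent to child.
\end{itemize}
An arc $e$ from $w$ to $w'$ becomes a pipe with direction $\e_1$ and capacity $3$, from the collector of $w$ to the root of $w'$. Its flow is $y_e$. The other capacities are chosen from the root downward. If the flow into an internal vertex is bounded by $S$ in absolute value, then its outgoing pipe for $l$ gets an integer capacity greater than $S|g_l|+1$. At the root, $S=6$.

We choose the weights so that a pipe responds only to her tail. Suppose she has direction $\e_l$, and her tail has rest level $z$ and current level $z+\eta\zeta$. She uses $V$ at both ends, with weight $1$ at the tail and weight $\eta^2$ at the head. For a number $t$ specified below, we give her nonnegative rational linear terms with
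\[
\lambda_{\mathrm{head},l}-\lambda_{\mathrm{tail},l}=\partial_lV(z)-\eta t+O(\eta^2).
\]
Taylor's theorem gives (\ref{eq:drop}) with $h=1$ and
\[
D=(H(z)\zeta)_l-t .
\]
We take $t=0$ for the pipes inside a cascade, and $t=-H_{11}(\mathbf 1)\,\Gamma\theta_e$ for the pipe of arc $e$. Multiplying all utilities by one constant puts the coefficients in the permitted ranges.

Suppose all pipes are settled. Consider an internal vertex carrying $(z,k,J)$, with inflow $s$ and outflows $f\in\R^J$, and put $d=gs-f$. The drops of its outgoing pipes form the vector
\[
H_{Jk}s-H_{JJ}f=H_{JJ}\,d .
\]
If $D_l>\tau$, then $f_l$ is within $\tau$ of its capacity, so $d_l<0$. Likewise $D_l<-\tau$ implies $d_l>0$. In all cases $D_ld_l\le\tau|d_l|$, and so $d^{\mathsf T}H_{JJ}d\le\tau\|d\|_1$. The matrix $H_{JJ}$ is positive definite, so $d=O(\tau)$.

The cascade is fixed, so the total flow into the collector of $w$ is $-\Gamma s_w+O(\tau)$. Choose $\tau<\min\{\frac12,H_{11}(\mathbf 1)\}$ so small that this error is at most $1$. At most four arcs leave $w$, and together they carry at most $12$ in absolute value. So the drop of an arc $e$ leaving $w$, divided by $H_{11}(\mathbf 1)$, is within $13$ of $\Gamma(\theta_e-s_w)$. Since $\Gamma>14$, being settled implies (\ref{eq:comp}). Lemmas~\ref{lem:comp} and~\ref{lem:settled} now prove the hardness part of Theorem~\ref{thm:weighted}. \qed

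\subsection{The Algorithm}

Utilities are sums over blocks, so the game splits into an independent game for each block. We may therefore assume that there is only one block. We view each good as a buyer of resources at prices $q_i\in\R^r$, and the agents as suppliers. Both sides are smoothed with a parameter $0<\delta\le\rho/4$.

\medskip
\noindent{\bf Demand.} Let $\psi(t)=\ln(t-\rho/2)+\ln(2/\rho-t)$. For $p\in\R^r$, let $Z(p)$ be the maximizer of
\[
V(z)+\delta\sum_k\psi(z_k)-p\cdot z\qquad\text{over } z\in(\rho/2,\,2/\rho)^r .
\]
It is characterized by the equations
\begin{equation}\label{eq:foc}
p_k=\partial_kV(Z)+\delta\psi'(Z_k).
\end{equation}
So $Z$ is smooth, with Jacobian $-(H+\Delta)^{-1}$, where $\Delta$ is diagonal with entries $-\delta\psi''(Z_k)=\Omega(\delta)$. In particular, $Z_k$ decreases in $p_k$ at rate $O(1/\delta)$.

\begin{lemma}\label{lem:demand}
If the block is dominant, then $\sum_{l\ne k}W_l|\partial Z_l/\partial p_k|\le W_k|\partial Z_k/\partial p_k|$ for all $k$. If it is substitutable, then $\sigma_k\sigma_l\,\partial Z_l/\partial p_k\ge0$ for all $l\ne k$.
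\end{lemma}
\begin{proof}
Let $J$ consist of all resources except $k$, and let $\tilde g=(H+\Delta)_{JJ}^{-1}H_{Jk}$. Solving for column $k$ of $(H+\Delta)^{-1}$ gives $\partial Z_l/\partial p_k=\tilde g_l\,|\partial Z_k/\partial p_k|$ for $l\in J$. Both conclusions follow once we show that $\tilde g$ is a convex combination of the vectors $g^I$ of the displacements $(Z,k,I)$, $I\subseteq J$, padded with zeros. This is a variant of a determinantal identity for least squares \cite{BT}.

Put $\nu_I=\det(H_{II})\prod_{l\in J\setminus I}\Delta_{ll}\ge0$, where the empty determinant is $1$. Expanding in the entries of $\Delta$ gives $\det(H+\Delta)_{JJ}=\sum_I\nu_I$. In the same way, the numerator of $\tilde g_l$ in Cramer's rule is
\[
\sum_{I\ni l}\det(H_{II}^{(l)})\prod_{l'\in J\setminus I}\Delta_{l'l'},
\]
where $H^{(l)}_{II}$ is $H_{II}$ with column $l$ replaced by $H_{Ik}$. If $H_{II}$ is nonsingular, the term for $I$ is $\nu_Ig^I_l$. If $H_{II}$ is singular, the term is zero, because $H$ is positive semidefinite and so $H_{Ik}$ lies in the column space of $H_{II}$. Thus $\tilde g=\sum_I\nu_Ig^I/\sum_I\nu_I$, with sums over those $I$ that have $\nu_I>0$.
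\end{proof}

\noindent{\bf Supply.} Restrict each function $\phi_{U,k}$ of Lemma~\ref{lem:same} to a compact interval with rational endpoints that contains $\partial_kV(X)$. Extend it by constants to a nondecreasing Lipschitz function on $\R$. Given prices $q=(q_i)_{i\in P}$, put
\[
m_{ijk}=\kappa_{ij}\,\phi_{U,k}(q_{ik})+\lambda_{ijk},
\]
where $U$ is the member of $\F$ on edge $ij$. Let agent $j$ divide resource $k$ among her goods in proportion to $\exp(m_{ijk}/\delta)$. This defines a state $x(q)$ with levels $\omega_i(q)\in X$.

Raising $q_{ik}$ weakly raises $\omega_{ik}$. The rate is $O(1/\delta)$, because the agents adjacent to $i$ own at most $1/\rho$ of resource $k$ in total. It weakly lowers each other $\omega_{i'k}$, preserves the total of resource $k$, and does not affect other resources.

Define the \emph{excess demand} $\xi_i(q)=Z(q_i)-\omega_i(q)$. Let $K=O(1/\delta)$ bound the rate at which $\xi_{ik}$ decreases in $q_{ik}$. The function $\psi'$ is bounded above on $[\rho,2/\rho)$ and bounded below on $(\rho/2,1/\rho]$. So by (\ref{eq:foc}) there is a constant $\Pi$ such that
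\begin{equation}\label{eq:boundary}
q_{ik}\ge\Pi\ \Rightarrow\ \xi_{ik}<0,\qquad\qquad q_{ik}\le-\Pi\ \Rightarrow\ \xi_{ik}>0 .
\end{equation}
At polynomially bounded prices, $\xi$ can be evaluated to inverse polynomial accuracy in polynomial time. Indeed, $Z$ is a strongly concave maximization in $r$ variables. To evaluate $\phi_{U,k}$, use bisection along a fixed segment of $Q$ to find a point where $\partial_kV$ is close to the argument, and evaluate $\partial_kU$ there.

\begin{lemma}\label{lem:clear}
If $\|\xi(q)\|_\infty\le\delta$, then $x(q)$ is an $O(\delta\log 2n)$-equilibrium.
\end{lemma}
\begin{proof}
Each $Z(q_i)$ is within $\delta\le\rho/4$ of $X$, so $\psi'$ is bounded there. By (\ref{eq:foc}), $q_i=\nabla V(\omega_i)+O(\delta)$. Hence $m_{ijk}=\partial_kU_{ij}(\omega_i)+O(\delta)$. The mean of at most $n$ numbers $m_i$ under weights proportional to $\exp(m_i/\delta)$ is within $\delta\ln n$ of their maximum. So every gap is $O(\delta\log2n)$, and Lemma~\ref{lem:gap} applies.
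\end{proof}

Take $\delta$ to be a small constant multiple of $\epsilon/\log 2n$. It remains to find prices with $\|\xi\|_\infty\le\delta$. We then output a sufficiently accurate rational approximation of $x(q)$.

\medskip
\noindent{\sc Case I: the block is substitutable.} By Lemma~\ref{lem:demand} and the properties of supply, raising $\sigma_kq_{ik}$ does not lower $\sigma_l\xi_{i'l}$ for any $(i',l)\ne(i,k)$. Start with $\sigma_kq_{ik}=-\Pi$ for all $i,k$. By (\ref{eq:boundary}), all $\sigma_k\xi_{ik}$ are then positive.

Evaluate $\xi$ to within $\delta/4$. While some computed value of $\sigma_k\xi_{ik}$ exceeds $\delta/2$, raise $\sigma_kq_{ik}$ by $\delta/(4K)$ and evaluate again. All true values $\sigma_k\xi_{ik}$ remain nonnegative. By (\ref{eq:boundary}), no $\sigma_kq_{ik}$ ever reaches $\Pi$. So the process stops after $O(n/\delta^2)$ steps, and then $\|\xi\|_\infty\le\delta$.

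\medskip
\noindent{\sc Case II: the block is dominant.} We show that $T(q)=q+\xi(q)/K$ is nonexpansive in the norm $\|q\|=\sum_{i,k}W_k|q_{ik}|$. By the triangle inequality it suffices to change one coordinate at a time.

Raise $q_{ik}$ by $t$. Then $Z_k(q_i)$ falls by some $t_1\ge0$ and $\omega_{ik}$ rises by some $t_2\ge0$, where $t_1+t_2\le Kt$. So $T_{ik}$ rises by $t-(t_1+t_2)/K\ge0$. By Lemma~\ref{lem:demand}, the other coordinates of good $i$ change by at most $W_kt_1/K$ in norm. The coordinates of resource $k$ at other goods change by $W_kt_2/K$ in norm. Nothing else changes, so the total is at most $W_kt$.

By (\ref{eq:boundary}) and the Poincar\'e--Miranda theorem, $T$ has a fixed point in $[-\Pi,\Pi]^{nr}$. So $T$ maps some ball of radius $O(n)$ that contains $0$ into itself. We use the following result of Cominetti, Soto and Vaisman \cite{CSV}. If $T$ is a nonexpansive self-map of a convex set of diameter $d$ in a normed space, then the iterates $q^{t+1}=(q^t+T(q^t))/2$ satisfy $\|q^t-T(q^t)\|\le2d/\sqrt{\pi t}$.

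Starting from $q^0=0$, we obtain $\|\xi(q^t)\|=O(Kn/\sqrt t)$. So $O(n^2/\delta^4)$ iterations give $\|\xi\|_\infty\le\delta/2$. Since the iteration is nonexpansive, evaluation errors accumulate only additively, and inverse polynomial accuracy is enough.

\medskip
This completes the proof of Theorem~\ref{thm:weighted}. \qed

\appendix
\section{Proof of Theorem~\ref{thm:structure}}

\begin{proof}
(a)$\Rightarrow$(b). If $\nabla\partial_kU(z)$ and $\nabla\partial_kV(z)$ are not parallel, then a small move from $z$ in some direction raises $\partial_kU$ and lowers $\partial_kV$. This contradicts concordance. So they are parallel, which is (b).

\smallskip
(b)$\Rightarrow$(c). Restrict attention to one block and drop it from the notation. Fix $V\in\F$. By (b), resources $k$ and $l$ are linked iff $\partial_{kl}V\not\equiv0$. For $U\in\F$, put $\nu_k=\partial_{kk}U/\partial_{kk}V>0$. Then $\nabla\partial_kU=\nu_k\nabla\partial_kV$, and symmetry of Hessians gives $(\nu_k-\nu_l)\partial_{kl}V=0$. By analyticity, $\nu_k\equiv\nu_l$ whenever $k$ and $l$ are linked. The block is connected, so
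\[
\nabla^2U=\nu\,\nabla^2V
\]
for one positive analytic function $\nu$. Symmetry of third derivatives gives $\partial_l\nu\cdot\partial_{kl'}V=\partial_{l'}\nu\cdot\partial_{kl}V$ for all $k,l,l'$. That is, $\nabla\nu$ is parallel to every row of $\nabla^2V$.

Suppose $\nabla^2V$ has rank at least two at some point. Then $\nabla\nu=0$ near that point, so $\nu$ is constant by analyticity, and $U-\nu V$ is affine. This holds for each $U$, so the block is common.

Otherwise $\nabla^2V$ has rank exactly one everywhere. The graph of $V$ is then developable, and we give a short proof, for this concave case, of the classical fact that it is ruled (compare \cite{HN}). Fix a resource $k$ and a point $z$. Since $\partial_{kk}V\ne0$, the level set of $\partial_kV$ through $z$ is a smooth hypersurface that is closed in $Q$. Let $\Sigma$ be its connected component containing $z$. The tangent spaces of $\Sigma$ are the kernels of $\nabla^2V$, which are also the kernels of $\nabla^2U$. So $\nabla U$ is constant on $\Sigma$ for every $U\in\F$.

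The set $\{y\in Q:\nabla V(y)=\nabla V(z)\}$ is convex, because it is the set of maximizers of a concave function. It contains $\Sigma$ and lies in the level set, so it equals $\Sigma$. A convex hypersurface is a relatively open subset of a hyperplane. Since $\Sigma$ is also closed in $Q$, it is the whole intersection of that hyperplane with $Q$. These sets partition $Q$, so the block is ruled.

\smallskip
(c)$\Rightarrow$(a). The function $\partial_kU$ depends only on the block containing $k$, so we may again consider a single block. If it is common, the claim is immediate.

Suppose it is ruled, and take two points $z,z'$. If they lie in the same part of the partition, then $\partial_kU(z)=\partial_kU(z')$ for all $U\in\F$. Otherwise, let $y$ be any point of the segment from $z$ to $z'$. The direction $z'-z$ is not parallel to the part through $y$, since that part would then contain the whole segment. The vector $\nabla\partial_kU(y)$ is normal to that part and has a negative $k$th entry. So $(z'-z)\cdot\nabla\partial_kU(y)$ is nonzero, and its sign is the same for all $U\in\F$. By continuity this sign is constant along the segment. Integrating, $\partial_kU(z')-\partial_kU(z)$ has the same sign for all $U\in\F$.
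\end{proof}

\end{document}
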